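# The Exact Accuracy Threshold for Equilibrium Problems with a Prescribed Non-Potential Part

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems whose objective function is the sum of a given function $\Phi$ and an unknown potential term. The function $\Phi$ is Lipschitz and convex in its second variable. The feasible set is convex and lies between concentric balls of radii $r$ and $1$ in $R^n$. A number $\kappa(\Phi)$, called the circulation, is shown to be the exact limit of efficiently attainable accuracy. A relaxation method reaches the equilibrium gap $\kappa(\Phi)+\eta$ in a number of steps independent of $n$. Conversely, normalize the Lipschitz constant of $\Phi$ to one, let $n\ge C\eta^{-2}$, and allow the first two derivatives of the potential to be as large as a fixed power of $1/(\eta r)$. Then every randomized method needs, in the worst case, exponentially many in $n$ evaluations of the potential and its derivatives to get below $\kappa(\Phi)-\eta$. For the residual of a variational inequality with a Lipschitz operator, the threshold is the uniform distance from the operator to the gradients.

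**Key words:** equilibrium problem, splitting, potential operator, near-potential game, circulation, oracle complexity

## 1. Statement of problem

We are concerned with computing a point

$$v^*\in \operatorname{Argmin}\{\Phi(v^*,w)\mid w\in\Omega\}. \tag{1}$$

Let $B$ be the Euclidean unit ball of $R^n$. Throughout, $\Omega$ is closed and convex, $\Phi$ is convex in $w$, and

$$rB\subseteq\Omega\subseteq B,\qquad |\Phi(v,w)-\Phi(v',w')|\le M(|v-v'|+|w-w'|)\ \text{ on }\Omega\times\Omega, \tag{2}$$

where $r>0$. The error of a point is measured by the violation of Ky Fan's inequality,

$$\operatorname{gap}_\Phi(v)=\sup_{w\in\Omega}g(v,w),\qquad g(v,w)=\Phi(v,v)-\Phi(v,w). \tag{3}$$

For differentiable $\Phi$, problem (1) is the variational inequality with the operator $F(v)=\nabla_w\Phi(v,w)|_{w=v}$. A second measure of error is then the residual

$$\operatorname{res}_F(v)=\operatorname{dist}(0,F(v)+N_\Omega(v)), \tag{4}$$

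where $N_\Omega$ is the normal cone. Every Lipschitz operator arises in this way from $\Phi(v,w)=\langle F(v),w\rangle$. A game with costs $f_i$, each convex in its player's own variable, corresponds to $\Phi(v,w)=\sum_i f_i(w_i,v_{-i})$.

Antipin [2] splits the objective function into a symmetric part, which gives an optimization problem, and an anti-symmetric part, which gives a saddle-point problem. He proves convergence of a gradient method for potential problems. For a sum of the two parts he needs an additional pseudo-convexity hypothesis. This leaves open what the splitting yields by itself. *If the non-potential part is given and the potential part is arbitrary, how accurately can the problem be solved?*

We answer this question for every given part satisfying (2). For a smooth function $p$ put

$$\Phi_p(v,w)=\Phi(v,w)+\langle\nabla p(v),w\rangle .$$

The thresholds for the gap and the residual are

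$$\kappa(\Phi)=\inf_p\max_{v\in\Omega}\operatorname{gap}_{\Phi_p}(v),\qquad \Delta(F)=\inf_p\max_{v\in\Omega}|F(v)-\nabla p(v)|. \tag{5}$$

Classical methods come within $\eta$ of these levels in a number of steps that is polynomial in $1/\eta$ and in the bounds on the data, and is independent of $n$ (Theorems 1 and 2). The main result is the converse, Theorem 3. For normalized data and $n\ge C\eta^{-2}$, no method with at most $e^{cn}$ local queries to $p$ can guarantee to go $\eta$ below these levels. The hard potentials have first and second derivatives bounded by $(\eta r)^{-C}$. Here and below $C$ and $c$ denote positive absolute constants, which may change from line to line.

Upper bounds of this kind are familiar. Learning dynamics in games close to the potential games of [14] reach approximate equilibria whose error is controlled by the distance to a potential game [6], [1]. Exponential lower bounds are known for Brouwer fixed points [10], [16] and for nonconvex min-max problems [9], [5]. In those constructions the non-potential part is chosen by the adversary, and the accuracy is a small constant or an inverse polynomial. In Theorem 3 the non-potential part is arbitrary, fixed in advance and known to the method, and the lower bound meets the upper bound.

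## 2. Splitting and circulation

It is convenient to define the two thresholds through closed curves and to derive (5) afterwards.

DEFINITION 1. *A trajectory is a solution of $\dot v=w-v$, $v(0)\in\Omega$, with a piecewise continuous control $w(t)\in\Omega$. A cycle is a trajectory on an interval $[0,\tau]$ with $v(\tau)=v(0)$. The circulation of $\Phi$ is*

$$\kappa(\Phi)=\sup_{\text{cycles}}\ \frac1\tau\int_0^\tau g(v(t),w(t))\,dt .$$

*The circulation of a Lipschitz operator $F$ is*

$$\Delta(F)=\sup_\gamma\frac1{|\gamma|}\oint_\gamma\langle F(v),dv\rangle,$$

*where $\gamma$ runs over closed rectifiable curves in $\Omega$ of length $|\gamma|>0$.*

Trajectories stay in $\Omega$. We call $g$ the gain. By (2), the gain is $3M$-Lipschitz in $v$ and $M$-Lipschitz in $w$, and $|g|\le2M$. It is concave in $w$.

Following [2], a function $S$ is called pseudo-symmetric if $\nabla_wS(v,w)|_{w=v}=\nabla p(v)$ for some $p$. If $S$ is convex in $w$, its gain along a trajectory is at most $-\frac{d}{dt}p(v(t))$. Equality holds if $S$ is linear in $w$. This gives

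PROPERTY 1. *We have $\kappa(\Phi_p)=\kappa(\Phi)$ and $\Delta(F+\nabla p)=\Delta(F)$. Moreover, $\kappa(\Phi+S)\le\kappa(\Phi)$ for every smooth pseudo-symmetric $S$ convex in $w$.*

LEMMA 1. *Every trajectory on $[0,\tau]$ satisfies $\int_0^\tau g\,dt\le\kappa(\Phi)\tau+6M$.*

*Proof.* For a fixed control, the map $v(0)\mapsto v(\tau)$ is a contraction of $\Omega$. Its fixed point generates a cycle with the same control. This cycle is within $2e^{-t}$ of the given trajectory at time $t$. Hence the two integrals of the gain differ by at most $6M$. □

PROPERTY 2. *Formulas (5) hold, with $p$ running over functions smooth near $\Omega$.*

*Proof.* By Property 1, neither circulation exceeds the corresponding right-hand side of (5).

For the converse, let $u(v)$ be the supremum of $\int(g-\kappa)\,dt$ over trajectories of any duration starting at $v$. Lemma 1 gives $0\le u\le6M$. Comparing trajectories with the same control shows that $u$ is $3M$-Lipschitz. Precede a trajectory by a short piece with constant control $w$. At every interior point where $u$ is differentiable, this gives

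$$g(v,w)+\langle\nabla u(v),w-v\rangle\le\kappa\quad\forall w\in\Omega .$$

Let $u_\epsilon(v)$ be the mean of $u((1-\epsilon)v+\epsilon z)$ with respect to a smooth density in $z$ supported in the interior of $\Omega$. Apply the last inequality to the pair $(1-\epsilon)v+\epsilon z$, $(1-\epsilon)w+\epsilon z$ and average. We get $\operatorname{gap}_{\Phi_p}\le\kappa+8M\epsilon$ for $p=-u_\epsilon$.

For the second formula, let $u(v)$ be the supremum of $\int_\gamma\langle F,dv\rangle-\Delta|\gamma|$ over curves in $\Omega$ ending at $v$. Closing a curve by a segment shows that $u$ is bounded. Appending a segment gives

$$u(v')-u(v)\ge\int_{[v,v']}\langle F,dv\rangle-\Delta|v'-v| .$$

So $u$ is Lipschitz and $|F-\nabla u|\le\Delta$ almost everywhere. The same averaging completes the proof. □

These are versions of the known min-max formula for Mañé's critical value of a Lagrangian system [8]. What is new below is their computational meaning.

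## 3. Convergence down to the circulation

Consider the relaxation method (see [17])

$$w^i\in\operatorname{Argmin}\{\Phi(v^i,w)\mid w\in\Omega\},\qquad v^{i+1}=v^i+\alpha(w^i-v^i),\qquad v^0\in\Omega. \tag{6}$$

THEOREM 1. *Let (2) hold and let $\alpha=1-e^{-1/\sqrt N}$. Then the iterates (6) satisfy*

$$\min_{0\le i<N}\operatorname{gap}_\Phi(v^i)\le\kappa(\Phi)+12M/\sqrt N .$$

*Proof.* Put $h=N^{-1/2}$. The trajectory with control $w^i$ on $[ih,(i+1)h)$ passes through the points $v^i$ and stays within $2h$ of $v^i$ on that interval. Its gain there is at least $\operatorname{gap}_\Phi(v^i)-6Mh$. By Lemma 1, the smallest gap is at most $\kappa+6Mh+6M/(Nh)$. □

For the residual we use the gradient projection method

$$v^{i+1}=\pi_\Omega(v^i-\alpha F(v^i)),\qquad v^0\in\Omega. \tag{7}$$

THEOREM 2. *Let $F$ be $L$-Lipschitz with $|F|\le M$ on $\Omega$. Put $\Delta=\Delta(F)$ and $\alpha=\eta/(3L(\Delta+\eta))$, where $\eta>0$. Then one of the first $\lceil32LM/\eta^2\rceil$ steps of (7) produces a point with $\operatorname{res}_F\le\Delta+\eta$.*

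*Proof.* Let $d_i=|v^{i+1}-v^i|$. The optimality condition for the projection gives

$$\operatorname{res}_F(v^{i+1})\le(1/\alpha+L)d_i,\qquad -\int_{[v^i,v^{i+1}]}\langle F,dv\rangle\ge(1/\alpha-L/2)d_i^2 .$$

Close the polygon $v^0,\dots,v^N$ by a segment. Since $\Delta\le M$, Definition 1 yields

$$(1/\alpha-L/2)\sum_{i<N}d_i^2\le\Delta\sum_{i<N}d_i+4M .$$

Suppose that the residuals at $v^1,\dots,v^N$ all exceed $\Delta+\eta$. As $\alpha L\le1/3$, we get $d_i>\eta/(4L)$ and

$$(1/\alpha-L/2)d_i\ge(\Delta+\eta)(1-\tfrac32\alpha L)=\Delta+\eta/2 .$$

Hence $N\eta^2/(8L)<4M$. □

By Property 1, these methods reach the same levels for $\Phi_p$ and $F+\nabla p$. The potential affects only the step size and the number of steps.

## 4. Regular loops

The lower bound will use a nearly optimal cycle. Its complexity must not depend on $n$.

DEFINITION 2. *Let $\sigma=1/k$, where $k\ge2$ is an integer. A $\sigma$-regular loop is a smooth $\tau$-periodic curve $\Gamma$ in $(1-\sigma)\Omega$ such that*

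$$1\le\tau\le2/\sigma,\qquad|\dot\Gamma|\le2,\qquad|\ddot\Gamma|\le C\sigma^{-2},\qquad\dim\operatorname{span}\Gamma\le2\sigma^{-2}.$$

LEMMA 2. (a) *Let (2) hold with $M=1$. There is a $\sigma$-regular loop with $\Gamma+\dot\Gamma\in(1-\sigma)\Omega$ for which the mean of $a(t)=g(\Gamma,\Gamma+\dot\Gamma)$ is at least $\kappa(\Phi)-C\sigma$.*

(b) *Let $F$ be $1$-Lipschitz with $|F|\le1$. There is a $\sigma$-regular loop with $|\dot\Gamma|\le1$ for which the mean of $a(t)=-\langle F(\Gamma),\dot\Gamma\rangle$ is at least $\Delta(F)-C\sigma$.*

*Proof.* (a) Take a cycle with mean gain at least $\kappa-\sigma$ and continue it periodically. By averaging over shifts of time, we may assume that its mean gain on $[0,k]$ is also at least $\kappa-\sigma$.

Cut $[0,k]$ into $k^2$ intervals of length $\sigma$. Let $\bar w$ equal the average of $w$ on each interval, and let $\bar v$ be its trajectory from $v(0)$. The primitive of $\bar w-w$ has norm at most $2\sigma$. Integration by parts in

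$$\bar v(t)-v(t)=\int_0^te^{s-t}(\bar w(s)-w(s))\,ds$$

gives $|\bar v-v|\le4\sigma$. On each interval, therefore, both $v$ and $\bar v$ stay within $6\sigma$ of one point. Jensen's inequality in $w$ at that point shows that the mean gain of $(\bar v,\bar w)$ is at least $\kappa-C\sigma$.

Extend $\bar w$ with period $\tau=k$, convolve it with a standard smooth kernel of width $\sigma^2$, and multiply by $1-\sigma$. Call the result $\tilde w$ and put

$$\Gamma(t)=\int_0^\infty e^{-s}\tilde w(t-s)\,ds .$$

Then $\Gamma+\dot\Gamma=\tilde w$, and $\Gamma$ is $\sigma$-regular. On $[0,k]$ the mean of $|\tilde w-\bar w|$ is at most $C\sigma$. So the mean of $|\Gamma-\bar v|$ is at most $C\sigma+2/k$, and the mean gain changes by at most $C\sigma$.

(b) Traverse a nearly optimal closed curve periodically at unit speed, in the appropriate direction. Choose a window $[0,k]$ on which the mean of $-\langle F,\dot v\rangle$ is at least $\Delta-\sigma$. Interpolate linearly between the times $i\sigma$. This changes the integral by at most $C\sigma^2$ on each of the $k^2$ intervals. Close the polygon by a segment traversed in time $2$. Finally, convolve and shrink as in (a). Each operation changes the mean by at most $C\sigma$ and keeps the speed at most one. □

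In both cases $|a|\le2$, and $a$ is $C\sigma^{-2}$-Lipschitz. Let $\bar a$ be its mean. Integrating a mollification of $a-\bar a$, we obtain a smooth $\tau$-periodic function $q$ with

$$a(t)-\dot q(t)\ge\bar a-\sigma,\qquad q(0)=0,\qquad|\dot q|\le4,\qquad|\ddot q|\le C\sigma^{-2}. \tag{8}$$

Thus $q$ spreads the gain evenly along the loop.

## 5. A field with hidden zeros

We next construct a smooth field whose zeros lie at the end of a long hidden path. The idea is that of Hirsch, Papadimitriou and Vavasis [10]. A Euclidean version was given by Rubinstein [16]. We need a particular form of it, so we give all details.

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le2$.

DEFINITION 3. *A chain of length $m$ is a sequence of unit vectors $e_0,\dots,e_m\in R^d$ with $|\langle e_j,e_k\rangle|\le10^{-3}$ for $j\ne k$. We put $e_k=0$ for $k>m$. A point $\xi$ is $l$-early if $|\langle\xi,e_k\rangle|\le0.1|\xi|$ for all $k>l$.*

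For $\xi\neq0$ write $\rho=|\xi|$ and $x_k=\langle\xi,e_k\rangle/\rho$. Put

$$\psi_k=\chi\big(10(x_k^2+x_{k+1}^2)-6\big),\qquad\Sigma=\sum_{k\ge0}\psi_k,\qquad\vartheta=\frac1\Sigma\sum_{k\ge0}k\psi_k-2+4\chi(\rho-3),$$

$$\beta_0=\big(1-\chi(\rho-2)\big)\big(1-\chi(\rho-1)\chi(19-20x_0)\big),\qquad\beta_1=\chi(\rho-2)\chi(2\Sigma-1).$$

The curve $\gamma(t)=e_0+\sum_{k\ge0}\chi(t-k)(e_{k+1}-e_k)$ runs along the chain. Define

$$T(\xi)=10\big(\beta_0e_0+\beta_1\gamma(\vartheta)\big),\qquad H(\xi)=\xi-T(\xi). \tag{9}$$

The second term of $T$ is zero where $\Sigma\le1/2$, and $T=10e_0$ for $\rho\le1$. Collecting the coefficients of the $e_k$ in (9), we write $T=\sum_kb_k(\xi)e_k$.

LEMMA 3. *For every chain the following statements hold.*

(a) *We have $|T|\le10$ and $0\le b_k\le10$. At each point the indices with $b_k\ne0$ lie in a set $\{j,j+1\}$. Each point has a neighborhood on which all but at most four $b_k$ vanish. The $b_k$ are smooth, with first and second derivatives bounded by $C$.*

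(b) *Near an $l$-early point, $b_k=0$ for $k>l+2$, and no $b_k$ changes if all $e_j$ with $j>l+2$ are replaced by zero.*

(c) *At every $(m-3)$-early point, $|H|\ge0.01$.*

*Proof.* The sum of four distinct $x_k^2$ is at most $1.003$. Hence

$$\text{the indices with }x_k^2+x_{k+1}^2\ge0.6\text{ differ pairwise by at most one.} \tag{10}$$

Locally, therefore, $\Sigma^{-1}\sum k\psi_k$ has the form $j+\psi_{j+1}/\Sigma$. Its derivatives are bounded where $\rho\ge1$ and $\Sigma\ge1/2$.

If $\beta_0$ and $\beta_1$ are both positive, then $2<\rho<3$ and $x_0>0.9$. In this case $\psi_0=1$, and (10) gives $\vartheta<0$, so $\gamma(\vartheta)=e_0$. Thus at every point

$$T=10(\beta_0+\beta_1)\gamma(t),\qquad\beta_0+\beta_1\le1,$$

where $t=\max(\vartheta,0)$ if $\beta_1>0$, and $t=0$ otherwise. These observations prove (a).

Near an $l$-early point $\xi\ne0$ we have $\psi_k=0$ for $k>l$, both before and after the replacement. Hence $\vartheta\le l+2$. Near zero, $T=10e_0$. This proves (b).

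For (c), suppose that $|\xi-T|<0.01$. Then $\rho>1$. Let $k=\lfloor t\rfloor\le m-1$. The vector $T$ lies in the span of the unit vectors $e_k,e_{k+1}$ and is within $0.01\rho$ of $\xi$. So $(x_k^2+x_{k+1}^2)^{1/2}\ge0.97$. It follows that $\psi_k=1$ and $\beta_1=\chi(\rho-2)$. By (10), the mean index $\Sigma^{-1}\sum j\psi_j$ is within one of $k$.

If $\rho\ge3$, then $|T|=10|\gamma(t)|>7$, so $\rho>4$. Hence $\vartheta\ge k+1>t$, which is impossible.

If $\rho<3$, then $\vartheta\le k-1<t$, which forces $t=0$. So $T$ is a positive multiple of $e_0$, and $x_0\ge0.98$. Then $\beta_0+\beta_1=1$ and $|T|=10$, contradicting $\rho<3$. □

The field $H$ is not a gradient. Locally, however, it is close to one of a bounded number of gradients.

LEMMA 4. *There are an absolute constant $J$ and smooth functions $s_j,\ell_j$, $j=1,\dots,J$, on $R^d$ with the following properties.*

(a) *We have $s_j\ge0$ and $\sum_js_j=1$. The first and second derivatives of $s_j$ are bounded by $C$, and those of $\ell_j$ by $C(1+|\xi|)$.*

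(b) *Near an $l$-early point these functions do not change if all $e_k$ with $k>l+2$ are replaced by zero.*

(c) *At an $(m-3)$-early point, $|\nabla\ell_j|\le C|H|$ for all $j$, and $\langle\nabla\ell_j,H\rangle\ge\frac12|H|^2$ whenever $s_j>0$.*

*Proof.* Let $h=1/800$ and $\varphi(x)=\chi(x+1)-\chi(x)$. For $i=0,1$ put

$$Z_i=\sum_{k\equiv i\ (\mathrm{mod}\,2)}b_k,\qquad U_i=\sum_{k\equiv i\ (\mathrm{mod}\,2)}\chi(b_k/h)e_k .$$

Each sum has at most one nonzero term at any point. Index the functions by pairs $j=(j_0,j_1)\in\{0,\dots,8000\}^2$ and set

$$s_j=\prod_{i=0,1}\varphi(Z_i/h-j_i),\qquad T_j=h\sum_{i=0,1}(j_i-1)_+U_i,\qquad\ell_j=\tfrac12|\xi-T_j|^2 .$$

Statements (a) and (b) follow from Lemma 3. The first bound in (c) follows from $|H|\ge\max(0.01,|\xi|-10)$.

Let $s_j(\xi)>0$, so that $|Z_i/h-j_i|<1$. If $j_i\ge2$, then $b_k>h$ for one $k$ of parity $i$, and $U_i=e_k$ near $\xi$. If $j_i\le1$, then $U_i$ does not occur in $T_j$, and $Z_i<2h$. Consequently $T_j$ is constant near $\xi$, and

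$$|\nabla\ell_j-H|=|T_j-T|\le4h\le|H|/2 .$$

This proves the second bound. □

## 6. A potential with circles of critical points

We now build a function all of whose early critical points lie on circles along which the function is constant. The replacement of critical points by circles recalls Asimov's round handles [3]. The device below was suggested by the zigzag fronts of contact topology (see [15]). No result from these papers is used.

Identify the plane with $\mathbb C$. Put $z_*=\mathrm i/16$ and

$$D(z)=2|z|\,\chi(8|z|-1).$$

Then $D=0$ for $|z|\le1/8$, and $D(z)\ge2|z|-\frac12$ everywhere. For $0\le t\le3$ define

$$W(z,t)=\frac t6+\begin{cases}|z|^2-\theta D(z),&\theta=\chi(t),&0\le t\le1,\\[2pt](1-\theta)(|z|^2-D(z))+\theta(|z-1|^2-\tfrac12),&\theta=\chi(t-1),&1\le t\le2,\\[2pt]|z-\theta|^2-\tfrac12,&\theta=1-\chi(t-2),&2\le t\le3.\end{cases} \tag{11}$$

We have $W(z,3)=W(z,0)$, and $\chi$ is flat at $0$ and $1$. So $W$ extends to a smooth function of period $3$ in $t$.

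The first stage digs a circular trench around the minimum. The second stage raises the function until one minimum, at $z=1$, is left. The third stage moves this minimum back to the origin. Although $W$ is periodic, every critical value rises at all times, except on circles during the first stage.

LEMMA 5. *For $|z|\ge2$ the radial derivative of $W$ is at least $2$. If $|\nabla_zW(z,t)|\le1/24$, then $|z-z_*|\ge1/24$, and either*

$$\partial_tW(z,t)\ge1/12,$$

*or $|z|\ge1/8$ and $W(\cdot,t)$ is invariant under rotations.*

*Proof.* For $|z|\ge2$ the radial derivative is at least $2|z|-2$ in all three stages.

Let $|\nabla_zW|\le1/24$. If $|z|\le1/8$, the derivative of $W$ in the imaginary direction is $2\operatorname{Im}z$. So $|\operatorname{Im}z|\le1/48$, and $|z-z_*|\ge1/24$. If $|z|\ge1/8$, then $|z-z_*|\ge1/16$.

In the first stage $W(\cdot,t)$ is invariant under rotations, and $\partial_tW=1/6$ for $|z|\le1/8$. In the second stage

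$$\partial_tW=\tfrac16+\dot\theta\,\big(D(z)-2\operatorname{Re}z+\tfrac12\big)\ge\tfrac16 .$$

In the third stage $|\partial_tW-\frac16|\le|\dot\theta|\,|\nabla_zW|\le\frac1{12}$. □

Let $\phi(\rho)=\rho^4\chi(\rho-10)$. For $y=(z_1,\dots,z_J,\xi)\in\mathbb C^J\times R^d$ put

$$P(y)=\sum_{j=1}^J(s_j(\xi)+\varepsilon)\,W\big(z_j,A\ell_j(\xi)\big)+\sum_{j=1}^J\phi(|z_j|)+\phi(|\xi|). \tag{12}$$

LEMMA 6. *There are positive absolute constants $\varepsilon,A,\delta_0$ such that, for every chain,*

$$|\nabla P(y)|+\|\nabla^2P(y)\|\le C(1+|y|)^3,\qquad\langle\nabla P(y),y\rangle\ge c|y|^4-C. \tag{13}$$

*Moreover, let $\xi$ be $(m-3)$-early and $|\nabla P(y)|\le\delta_0$. Then $|z_j|<2$ and $|z_j-z_*|\ge1/24$ for all $j$. For at least one $j$ we have $|z_j|\ge1/8$, and $P$ does not change when this $z_j$ alone is rotated about zero.*

*Proof.* The first sum in (12) has gradient $O((1+|y|)^2)$ and Hessian $O((1+|y|)^3)$. The remaining terms grow like $|y|^4$. So (13) holds for any absolute $\varepsilon$ and $A$.

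Take $\delta_0=\varepsilon/24$. If $|z_j|\ge2$, the radial derivative of $P$ in $z_j$ is at least $2\varepsilon>\delta_0$. Hence $|z_j|<2$, and $|\nabla_zW|\le1/24$ at each point $(z_j,A\ell_j)$.

Apply Lemma 5. If its second alternative holds for some $j$, we are done. Otherwise all the numbers $\lambda_j=\partial_tW(z_j,A\ell_j)$ lie in $[1/12,C]$. We have

$$\nabla_\xi P=A\sum_j(s_j+\varepsilon)\lambda_j\nabla\ell_j+\sum_jW(z_j,A\ell_j)\nabla s_j+\nabla_\xi\phi(|\xi|).$$

The last term has a nonnegative scalar product with $H$, since $\langle\xi,H\rangle\ge0$ for $|\xi|\ge10$. Lemma 4 therefore gives

$$\langle\nabla_\xi P,H\rangle\ge A\big(\tfrac1{24}-C_0\varepsilon\big)|H|^2-C_0|H|,$$

where $C_0$ is absolute and independent of $\varepsilon$ and $A$. Choose $\varepsilon=1/(48C_0)$. Since $|H|\ge0.01$, we get $|\nabla_\xi P|\ge A/4800-C_0$. For a large absolute $A$ this contradicts $|\nabla P|\le\delta_0$. □

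## 7. The lower bound

Let $\mathcal P(\Lambda)$ be the set of smooth functions $p$ on $R^n$ with $|\nabla p|\le\Lambda$ and $\|\nabla^2p\|\le\Lambda$ on $\Omega$.

DEFINITION 4. *A method knows $\Omega$ and $\Phi$ (or $F$) completely. It may use randomization and unlimited computation. It learns about $p$ by adaptive queries: a query at $v\in R^n$ returns the value and all derivatives of $p$ at $v$. At the end it outputs a point of $\Omega$.*

One query determines the whole function $\Phi_p(v,\cdot)$. So best-response steps, proximal steps in $w$, and gradient, prediction-type and Newton-type steps are all covered.

THEOREM 3. *There are absolute constants $c,C>0$ with the following property. Let $0<\eta\le1/2$, $n\ge C\eta^{-2}$, $rB\subseteq\Omega\subseteq B$ and $\Lambda=(\eta r)^{-C}$. Consider any method making at most $e^{cn}$ queries, and denote its output by $v$.*

(a) *Let $\Phi$ be convex in $w$ and satisfy (2) with $M=1$. Then there is $p\in\mathcal P(\Lambda)$ such that, with probability at least $1-e^{-cn}$,*

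$$\operatorname{gap}_{\Phi_p}(v)\ge\kappa(\Phi)-\eta .$$

(b) *Let $F$ be $1$-Lipschitz with $|F|\le1$ on $\Omega$. Then there is $p\in\mathcal P(\Lambda)$ such that, with probability at least $1-e^{-cn}$,*

$$\operatorname{res}_{F+\nabla p}(v)\ge\Delta(F)-\eta .$$

*Proof.* Let $\sigma$ be the reciprocal of an integer, comparable to a sufficiently small absolute multiple of $\eta$. Take the loop $\Gamma$ from the appropriate part of Lemma 2, and take $q$ from (8). Put $\varrho=\sigma r$. Every ball of radius $\varrho$ centered in $(1-\sigma)\Omega$ lies in $\Omega$.

We shall place all the circles of Lemma 6 along $\Gamma$.

*Step 1. Construction of the potential.* Let $d=\lceil n/4\rceil$. Since $n\ge C\eta^{-2}$, there is a subspace $Y\cong\mathbb C^J\times R^d$ orthogonal to $\operatorname{span}\Gamma$. Write points of $R^n$ as $v=(u,\omega y)$, where $u\in Y^\perp$ and $y\in Y$. The scale $\omega\le1$ is chosen below.

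Define the smooth function

$$\zeta(y)=\prod_{j=1}^J\chi\big(100|z_j-z_*|-1\big)\frac{z_j-z_*}{|z_j-z_*|}.$$

For a smooth $\tau$-periodic function $f$ put

$$\hat f(y)=\chi\big(4|\zeta(y)|-1\big)\,f\Big(\frac\tau{2\pi}\arg\zeta(y)\Big).$$

The function $\hat\Gamma$ takes values in $(1-\sigma)\Omega\cap Y^\perp$, and $\|\nabla\hat\Gamma\|\le C/\sigma$. The first two derivatives of $\hat\Gamma$ and $\hat q$ are at most $C\sigma^{-4}$. Given a chain, set

$$Q(v)=P(y)+\tfrac12|u-\hat\Gamma(y)|^2,\qquad p(v)=\lambda Q(v)+\hat q(y). \tag{14}$$

*Step 2. An alternative at early points.* We choose $\omega$ and $\lambda$, independently of the chain, so that every $v\in\Omega$ with an $(m-3)$-early component $\xi$ has one of the following properties.

(i) $\langle\nabla p(v),v-w\rangle\ge10$ for some $w\in\Omega$.

(ii) There are $t\in R$ and $h\in R^n$ with

$$|v-\Gamma(t)|+|h-\dot\Gamma(t)|<\varrho,\qquad\langle\nabla p(v),h\rangle=\dot q(t).$$

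Define $\mu$ by

$$\sqrt\mu=\min\Big\{\frac\varrho4,\ \frac{\delta_0}{1+\sup\|\nabla\hat\Gamma\|}\Big\}.$$

Suppose first that

$$\langle\nabla Q(v),v-w\rangle\le\mu\quad\forall w\in\Omega. \tag{15}$$

Put $w=0$ in (15). By (13),

$$1\ge\langle\nabla P(y),y\rangle+\langle u-\hat\Gamma,\,u-\nabla\hat\Gamma\,y\rangle\ge c|y|^4-C-C|y|/\sigma .$$

Hence $|y|\le C_1/\sigma$, where $C_1\ge2$ is absolute and does not depend on $\omega$. Choose $\omega=\sigma\varrho/(8C_1)$. Then $\omega|y|\le\varrho/8$ and $\omega\tau\le\varrho/8$.

The point $w=(\hat\Gamma(y),\omega y)$ now belongs to $\Omega$, and (15) gives $|u-\hat\Gamma(y)|^2\le\mu$. So $v$ is within $\varrho/2$ of $\hat\Gamma(y)$, and the ball of radius $\varrho/2$ about $v$ lies in $\Omega$. Using (15) once more, we get

$$|\nabla Q(v)|\le2\mu/\varrho\le\sqrt\mu .$$

The derivative of $Q$ in $y$ is $\nabla P-(\nabla\hat\Gamma)^\top(u-\hat\Gamma)$. Its norm is at most $\omega|\nabla Q(v)|$. Therefore $|\nabla P(y)|\le\delta_0$, and Lemma 6 applies.

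It follows that $|\zeta|=1$ near $y$. Write $\zeta(y)=e^{2\pi\mathrm it/\tau}$. Then $\hat\Gamma(y)=\Gamma(t)$ and $\hat q(y)=q(t)$. Rotate the variable $z_j$ singled out by Lemma 6. The derivative of $\arg\zeta$ with respect to the angle of rotation is

$$\nu=\operatorname{Re}\frac{z_j}{z_j-z_*}\ge\frac23,$$

because $|z_*/z_j|\le1/2$. Let $\dot y$ be the velocity of this rotation at angular speed $\tau/(2\pi\nu)$. Then $|\dot y|\le\tau$, the phase $t$ increases at unit speed, and $P$ stays constant.

Put $h=(\dot\Gamma(t),\omega\dot y)$. The derivatives of both $P$ and $u-\hat\Gamma$ in the direction $h$ vanish. Thus $\langle\nabla Q(v),h\rangle=0$ exactly, and (ii) holds for every value of $\lambda$.

If (15) fails, then (i) holds provided that

$$\lambda\ge\mu^{-1}\big(10+2\omega^{-1}\sup|\nabla\hat q|\big).$$

Take equality here. The numbers $1/\omega$, $1/\mu$ and $\lambda$ are bounded by a fixed power of $1/(\eta r)$. On $\Omega$ we have $|y|\le1/\omega$. By (13), $p\in\mathcal P(\Lambda)$.

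*Step 3. Early points are inaccurate.* Consider (a). In case (i) the gap is at least $8>\kappa(\Phi)$. In case (ii) the point $w=v+h$ is within $\varrho$ of $\Gamma(t)+\dot\Gamma(t)$, so it belongs to $\Omega$. By (8) and Lemma 2,

$$\operatorname{gap}_{\Phi_p}(v)\ge g(v,v+h)-\dot q(t)\ge a(t)-\dot q(t)-4\sigma\ge\kappa(\Phi)-C\sigma .$$

Consider (b). In case (i), every $\mathbf n\in N_\Omega(v)$ satisfies $\langle F(v)+\nabla p(v)+\mathbf n,v-w\rangle\ge8$. So the residual is at least $4>\Delta(F)$. In case (ii) the point $v$ is interior and $|h|\le1+\sigma$. Hence

$$(1+\sigma)\operatorname{res}_{F+\nabla p}(v)\ge-\langle F(v),h\rangle-\dot q(t)\ge\Delta(F)-C\sigma .$$

By the choice of $\sigma$, the asserted inequality holds at every point of $\Omega$ with an $(m-3)$-early component $\xi$.

*Step 4. A method sees only early points.* We use the standard random-chain argument (see [7]). Let the method make $N\le e^{cn}$ queries, and regard its output as query number $N+1$. Put $m=2N+3$. Draw $e_0,\dots,e_m$ independently and uniformly from the unit sphere of $R^d$. Formula (14) defines a smooth function for any such vectors.

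In an auxiliary run, answer query $i$ using the sequence in which all $e_k$ with $k>2i$ are replaced by zero. In this run, query $i$ is independent of the $e_k$ with $k>2i-2$.

For a fixed unit vector $x$ and a uniform unit vector $e$, we have $\Pr(|\langle x,e\rangle|>s)\le2e^{-ds^2/2}$; see [4, Lemma 2.2]. Hence, except with probability at most

$$4(m+1)^2e^{-d/(2\cdot10^6)}\le e^{-cn},$$

the vectors form a chain, and the $\xi$-component of query $i$ is $(2i-2)$-early for every $i\le N+1$. On this event Lemma 4(b) shows that all auxiliary answers are the true answers. So the true run coincides with the auxiliary run, and its output is $(m-3)$-early.

By averaging, some fixed chain gives this event probability at least $1-e^{-cn}$ over the randomness of the method. Step 3 completes the proof. □

For $p\in\mathcal P(\Lambda)$, Theorems 1 and 2 reach the levels $\kappa+\eta$ and $\Delta+\eta$ with $O(\Lambda^2/\eta^2)$ queries. Thus, on one and the same class of problems, the cost passes from a bound independent of $n$ to one exponential in $n$ as the accuracy crosses the circulation.

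## 8. Bilinear problems, games and Hilbert spaces

For an operator $F$, let $\kappa(F)$ denote the circulation of $\langle F(v),w\rangle$. In the next theorem a query returns $F$ and its available derivatives at a point.

THEOREM 4. *Let $\Omega=B$ and $\delta>0$. Consider the continuously differentiable operators with $\|\frac12(\nabla F-\nabla F^\top)\|\le\delta$ on $B$.*

(a) *Every such operator satisfies $\Delta(F)\le\delta$ and $\kappa(F)\le\delta/2$. Both are equalities for an affine operator whose anti-symmetric part has norm $\delta$.*

(b) *Let $0<\eta\le1/2$ and $n\ge C\eta^{-2}$. No method with at most $e^{cn}$ queries guarantees on this class, with probability $1/2$, a residual below $(1-\eta)\delta$. The same holds for a gap below $(\frac12-\eta)\delta$. Both statements remain true for operators $Kv+\nabla p(v)$ with one fixed anti-symmetric matrix $K$ of rank two.*

(c) *Suppose in addition that $F(v)+\rho v$ is monotone, where $\rho>0$. Then the residual $\min(\rho,\delta)+\eta$ is attainable with a number of queries that depends on $\eta$, $\rho$ and the bounds on $F$ and $\nabla F$, but not on $n$. For $n\ge C$, the residual $c\min(\rho,\delta)$ requires more than $e^{cn}$ queries in the worst case.*

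*Proof.* (a) Put $p_0(v)=\int_0^1\langle F(tv),v\rangle dt$. Then

$$F(v)-\nabla p_0(v)=\int_0^1t\,(\nabla F-\nabla F^\top)(tv)\,v\,dt,\qquad|F(v)-\nabla p_0(v)|\le\delta|v| .$$

So $\Delta\le\delta$. Along a cycle, the mean gain is at most the mean of

$$\delta|v||\dot v|\le\tfrac\delta2(|v|^2+|\dot v|^2).$$

By periodicity, the mean of $|v|^2+|\dot v|^2$ equals that of $|v+\dot v|^2\le1$. So $\kappa\le\delta/2$.

In the affine case, take a plane in which the anti-symmetric part acts as $\delta$ times a right-angle rotation. With the appropriate orientation, the unit circle in this plane gives $\Delta=\delta$. The circle of radius $1/\sqrt2$, traversed at unit angular speed, gives $\kappa=\delta/2$.

(b) Apply Theorem 3 to $K_0v$, where $K_0$ is anti-symmetric of rank two and norm one, and multiply by $\delta$.

(c) The level $\delta+\eta$ is given by Theorem 2, whose proof allows any upper bound in place of $\Delta$, with $M$ increased to that bound if necessary. The prediction-type method of [11], applied to the monotone operator $F(v)+\rho v$, reaches residual $\eta$ in a number of steps independent of $n$. This follows by summing inequality (69) of [2]. The resulting point has $\operatorname{res}_F\le\rho+\eta$.

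For the lower bound take $\eta=1/2$ in Theorem 3(b), so that $\Lambda$ is absolute. Multiply $K_0v+\nabla p$ by $\min(\delta,\rho/\Lambda)$. □

The operator $K_0v+\nabla p(v)$ arises from

$$\Phi(v,w)=\langle K_0v,w\rangle+\Big[p(v)+p(w)+\frac\Lambda2|v-w|^2\Big].$$

This is exactly a splitting into anti-symmetric and symmetric functions in the sense of [2], and both terms are convex in $w$. Each term alone can be solved to any residual at a cost independent of $n$. Their sum cannot, although the anti-symmetric term involves only two coordinates.

The residual threshold persists for games with convex costs.

THEOREM 5. *In Theorem 3(b), let $\Omega$ be a product of strategy sets and let $F=(\nabla_if_i)_i$ be the operator of a game. Suppose that each of the first two players controls at least $n/3$ variables. Then, after enlarging $C$, the function $p$ can be chosen so that every cost $f_i+p$ is strongly convex on $\Omega$ in the variable of player $i$.*

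*Proof.* Choose two copies of $Y$ orthogonal to $\operatorname{span}\Gamma$, one in the space of each of these players. Write $v=(u,\omega y,\omega y')$ and add $\frac E2|y-y'|^2$ to $Q$, with $E\ge1$.

Step 2 changes as follows. The new term contributes a nonnegative amount to the test $w=0$, so the bound on $y$ and the choice of $\omega$ remain valid. The test $w=(\hat\Gamma(y),\omega y,\omega y)$ gives

$$|u-\hat\Gamma(y)|^2+E|y-y'|^2\le\mu .$$

So $v$ is again within $\varrho/2$ of $\hat\Gamma(y)$. The new term is invariant under equal displacements of $y$ and $y'$. Using such displacements, we obtain $|\nabla P(y)|\le\delta_0$ and then (ii), with $h=(\dot\Gamma,\omega\dot y,\omega\dot y)$. Steps 3 and 4 are unchanged.

For fixed $y'$, the second differential of $Q$ on $\Omega$ is at least

$$\tfrac12|du|^2+(E-E_0)|dy|^2,$$

where $E_0$ is bounded by a fixed power of $1/(\eta r)$. For fixed $y$, it equals $|du|^2+E|dy'|^2$. Take $E=E_0+1$. Then $Q$ is $\frac12$-strongly convex in the variable of each player. Finally, increase $\lambda$ so that $\lambda/2\ge2+\omega^{-2}\sup\|\nabla^2\hat q\|$. □

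In infinite dimension the chain need not end, and the threshold becomes a statement about existence. Lipschitz maps without approximate fixed points on noncompact convex sets are known from [12] and [13]. Here the optimal error is identified for each prescribed non-potential part.

THEOREM 6. *Let $\Omega$ be a closed convex set in an infinite-dimensional Hilbert space. Let $\Phi$ be convex in $w$, and let (2) hold. Then*

$$\sup_p\ \inf_{v\in\Omega}\operatorname{gap}_{\Phi_p}(v)=\kappa(\Phi),$$

*where $p$ runs over the union of the classes $\mathcal P(\Lambda)$, and $\kappa$ is given by Definition 1.*

*Proof.* Property 1 and Lemmas 1 and 2 do not use the dimension. The proof of Theorem 1, with arbitrarily accurate approximate minimizers $w^i$, gives the inequality "$\le$".

For the converse, normalize $M=1$, take $Y=(\operatorname{span}\Gamma)^\perp$, and let the chain be an infinite orthonormal sequence in the $\xi$-space. The sums in Section 5 are locally finite. In Lemma 3(c), earliness served only to ensure that $e_k$ and $e_{k+1}$ are unit vectors. So its conclusion now holds everywhere. Steps 1–3 of the proof of Theorem 3 give $\operatorname{gap}_{\Phi_p}\ge\kappa(\Phi)-\eta$ on all of $\Omega$. □

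## 9. Conclusion

Under assumptions (2) and convexity in $w$, the splitting of an equilibrium problem has an exact quantitative meaning. In high dimension, with a sufficiently steep potential part, the best accuracy that can be guaranteed by a subexponential number of local queries is the circulation of the remaining part. The relaxation and gradient projection methods already attain it. For operators on the unit ball whose Jacobian has anti-symmetric part at most $\delta$, the thresholds are $\delta$ for the residual and $\delta/2$ for the gap. To go below the circulation one must restrict the potential, for example by a convexity hypothesis such as that of [2].

The results concern the number of queries, and the absolute constants are large. We have not determined the exact threshold when the curvature of the potential is bounded in advance. Theorem 4(c) gives it, under a lower bound on the symmetric part of the Jacobian, only up to an absolute factor.
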